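# A short proof of the sample-size lower bounds for Gaussian Markov random fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian graphical model selection asks for the sparsity pattern of an inverse covariance matrix, given $n$ independent samples. Wang, Wainwright and Ramchandran gave necessary conditions on $n$ in terms of the graph size $p$, the maximum degree $d$ and the minimum edge strength $\lambda$. We derive these conditions from the pigeonhole principle and a one-dimensional Gaussian integral, without Fano's inequality, entropies or determinant calculations. The likelihood ratio of a clique model against the empty graph depends on a single chi-square variable, and comparing that variable with its mean yields both terms of the bound. The proof keeps the original constants, covers every degree $d\ge1$, and bounds the error probability away from zero at the threshold itself. The same integral gives the companion bound for inverse covariance estimation.**

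## I. Introduction

A Markov random field records the conditional independences of a random vector in a graph. When the vector is Gaussian, the edges are the nonzero off-diagonal entries of its inverse covariance matrix. A sparse graph can be learned from far fewer samples than it has vertices. For instance, $O((d^2+\lambda^{-2})\log p)$ samples suffice for $\ell_1$-penalized likelihood under incoherence and boundedness assumptions [2], and $O(d\lambda^{-2}\log p)$ suffice for a combinatorial search without them [3].

The usual benchmark for such guarantees is the lower bound of Wang, Wainwright and Ramchandran [1]. Their proof applies Fano's inequality to two ensembles, and bounds each mutual information through the log-determinant of an averaged covariance matrix. The simplest variant known to us bounds the mutual information by a Kullback–Leibler (KL) divergence from $N(0,I)$. This variant is mentioned in [1] and carried out for related ensembles by Scarlett and Cevher [4]. It still needs Fano's inequality, the comparison of mutual information with divergence, the Gaussian divergence formula, and the inverse and determinant of a clique matrix. Gangrade, Nazer and Saligrama [5] avoid Fano's inequality by a second-moment argument. They recover the order $\lambda^{-2}\log p$ of the first term of the bound, but not the degree-dependent second term.

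This paper gives a direct proof of the whole bound. Run the decoder on pure noise, and pick the clique it reports least often. When that clique is really present, the likelihood ratio against noise is small about half the time. On those samples the decoder still cannot report the clique often enough.

The inequality behind this argument is classical. It goes back to the channel coding converses of Wolfowitz [6] and Verdú and Han [7], and its combination with a normal approximation is standard [8]. Statistical versions appear in Tsybakov [9, Ch. 2] and in Venkataramanan and Johnson [10, Lemma 2.1], who advocate it as a replacement for Fano's inequality. Our ensembles are taken or adapted from [1], [4]. Our contribution is the observation that, for these ensembles, the probability in the classical inequality is known exactly and does not depend on $(p,d,\lambda)$.

Section II fixes notation and Section III states the results. Section IV contains complete proofs, and Section V closes with some remarks.

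## II. Background and problem formulation

We work in the setting of [1]. All logarithms are natural.

### A. Gaussian Markov random fields

For a positive definite $p\times p$ matrix $\Theta$, let $\mathbb P_\Theta$ be the law of $n$ independent samples $X^{(1)},\dots,X^{(n)}$ from $N(0,\Theta^{-1})$. Each sample has density proportional to $\exp(-\frac12x^T\Theta x)$. The graph $G(\Theta)$ on $\{1,\dots,p\}$ joins distinct vertices $r,s$ when $\Theta_{rs}\ne0$. We write $\mathbf 1_S$ for the indicator vector of a vertex set $S$.

### B. Classes of graphical models

Throughout, $1\le d<p$. The class $\mathcal G_{p,d}(\lambda)$ consists of those $\Theta$ whose graph has maximum degree at most $d$ and whose edges all satisfy
$$
\frac{|\Theta_{rs}|}{\sqrt{\Theta_{rr}\Theta_{ss}}}\ge\lambda .
$$
We call this ratio the strength of the edge. Positive definiteness makes it less than one, so we take $\lambda\in[0,1)$.

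### C. Decoders and error metrics

A decoder $\psi$ is a measurable map from the samples to graphs, with worst-case error
$$
p_{err}(\psi):=\sup_{\Theta\in\mathcal G_{p,d}(\lambda)}\mathbb P_\Theta[\psi\ne G(\Theta)] .
$$
The parameters $(p,d,\lambda)$ may vary with $n$ in any way. Selection is *asymptotically reliable* if some sequence of decoders has $p_{err}\to0$ as $n\to\infty$. For estimates of $\Theta$ itself we use the norm $\|A\|_\infty:=\max_{r,s}|A_{rs}|$.

## III. Main results and consequences

### A. Graphical model selection

Define
$$
D_k:=\frac12\left(\log\Big(1+\frac{k\lambda}{1-\lambda}\Big)-\frac{k\lambda}{1+(k-1)\lambda}\right),
\qquad q_n:=\mathbb P[\chi_n^2\ge n].
$$
Here $D_k>0$ when $\lambda>0$, and $q_n\to\frac12$ by the central limit theorem. The following is Theorem 1 of [1], together with an explicit error bound.

**Theorem 1.** *Let $\lambda\in[0,\frac12]$. If selection over $\mathcal G_{p,d}(\lambda)$ is asymptotically reliable, then for all sufficiently large $n$,*
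$$
n>\max\left\{\frac{\log\binom{p-d}{2}-1}{4\lambda^2},\ \frac{\log\binom pd-1}{D_d}\right\}. \tag{1}
$$
*More precisely, whenever (1) fails, every decoder satisfies*
$$
p_{err}(\psi)\ge\min\Big\{q_n-\frac1e,\ \frac12-\frac3{e^2}\Big\}. \tag{2}
$$

We read $\log0$ as $-\infty$, and at $\lambda=0$ we read each ratio as $\pm\infty$ according to the sign of its numerator. The right side of (2) depends only on $n$ and exceeds $0.09$ for large $n$. The first assertion therefore follows from the second.

For comparison, Fano's inequality with $M$ hypotheses and information at most $nD$ gives $p_{err}\ge1-(nD+\log2)/\log M$. At the threshold $nD=\log M-1$, this tends to zero as $M$ grows. With $D=D_d$, that argument yields the second term of (1) only up to a factor $1-o(1)$. The bound (2) needs no such factor.

### B. Inverse covariance estimation

The other main result of [1] follows from the same calculation.

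**Theorem 2.** *Let $\delta>0$, and suppose an estimator satisfies $\mathbb P_\Theta[\|\widehat\Theta-\Theta\|_\infty<\delta/2]\ge\frac12$ for every $\Theta\in\mathcal G_{p,d}(\lambda)$. Then*
$$
n>\frac{\log(pd/4)-2}{4\delta^2}. \tag{3}
$$
*The conclusion also holds if success means Frobenius error at most $\delta/2$.*

## IV. Proofs

### A. Change of measure

We use two facts. The first is the classical inequality credited in Section I.

**Lemma 1.** *Let $\mathbb P_1,\dots,\mathbb P_M$ have densities $L_1,\dots,L_M$ with respect to a probability measure $\mathbb Q$. Let $A_1,\dots,A_M$ be disjoint events, and let $\gamma>0$. Then for some $j$,*
$$
\mathbb P_j[A_j^c]\ge\mathbb P_j[L_j\le\gamma]-\gamma/M .
$$

*Proof.* Choose $j$ with $\mathbb Q[A_j]\le1/M$. Then $\mathbb P_j[A_j\cap\{L_j\le\gamma\}]\le\gamma\,\mathbb Q[A_j]\le\gamma/M$. ∎

For models with distinct graphs, we take $A_j$ to be the event that the decoder outputs the $j$th graph. Lemma 1 then bounds $p_{err}$ from below.

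**Lemma 2.** *For a vector $v\neq0$, put $t=v^T\Theta^{-1}v$ and $W=\sum_{i=1}^n(v^TX^{(i)})^2$. Then*
$$
\frac{d\mathbb P_{\Theta+vv^T}}{d\mathbb P_\Theta}=(1+t)^{n/2}e^{-W/2},
$$
*and $W\sim\frac{t}{1+t}\chi^2_n$ under $\mathbb P_{\Theta+vv^T}$.*

*Proof.* By independence we may take $n=1$. The density ratio is $c\,e^{-Y^2/2}$, where $Y=v^TX$ and $c$ is a constant. Under $\mathbb P_\Theta$ we have $Y\sim N(0,t)$, so under $\mathbb P_{\Theta+vv^T}$ its density is $c\,(2\pi t)^{-1/2}e^{-(1+t)y^2/(2t)}$. This must be the $N(0,\frac t{1+t})$ density, and so $c=\sqrt{1+t}$. ∎

### B. Analysis of graphical model selection

Suppose that (1) fails. We may assume $\lambda>0$. Indeed, both denominators tend to zero with $\lambda$, so failure at $\lambda=0$ implies failure at some $\lambda'\in(0,\frac12]$, and $\mathcal G_{p,d}(\lambda')\subset\mathcal G_{p,d}(0)$.

*1) Restricted ensemble A (one clique):* Fix $2\le k\le d+1$. For each set $S$ of $k$ vertices, let
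$$
\Theta_S=I+\frac{\lambda}{1-\lambda}\mathbf 1_S\mathbf 1_S^T .
$$
Its graph is the clique on $S$ and every edge has strength $\lambda$, so $\Theta_S\in\mathcal G_{p,d}(\lambda)$.

Apply Lemma 2 with $\Theta=I$ and $v=\sqrt{\lambda/(1-\lambda)}\,\mathbf 1_S$. Then $t=k\lambda/(1-\lambda)$ and $D_k=\frac12\big(\log(1+t)-\frac t{1+t}\big)$. The likelihood ratio is therefore at most $e^{nD_k}$ exactly when $W\ge\frac{t}{1+t}\,n$. Under $\mathbb P_{\Theta_S}$ this event has probability $q_n$. Lemma 1 with $\mathbb Q=\mathbb P_I$, $\gamma=e^{nD_k}$ and $M=\binom pk$ gives
$$
nD_k\le\log\binom pk-1\quad\Longrightarrow\quad p_{err}(\psi)\ge q_n-\frac1e. \tag{4}
$$

If $n$ is at most the second term of (1) and $d\ge2$, apply (4) with $k=d$.

If $n$ is at most the first term, apply (4) with $k=2$. Its hypothesis holds because $\binom{p-d}2\le\binom p2$ and, by $\log(1+t)\le t$,
$$
D_2\le\frac{\lambda}{1-\lambda}-\frac{\lambda}{1+\lambda}=\frac{2\lambda^2}{1-\lambda^2}\le4\lambda^2 .
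$$
This proves Theorem 1 for every $d\ge2$, and handles the first term when $d=1$.

*2) Restricted ensemble B (the case $d=1$):* It remains to treat $d=1$ and $nD_1\le\log p-1$, which forces $p\ge3$. The $d$-clique ensemble of [1] does not cover this case, because a clique on one vertex has no edges.

For each pair $\{r,s\}$, take the Gaussian law with unit variances, correlation $\lambda$ between $X_r$ and $X_s$, and no other correlations. Its graph is the single edge $\{r,s\}$, of strength $\lambda$. Under this law the variables $U_\pm=(X_r\pm X_s)/\sqrt{2(1\pm\lambda)}$ are independent standard normals, and
$$
X_r^2+X_s^2=(1+\lambda)U_+^2+(1-\lambda)U_-^2 .
$$
Hence the likelihood ratio of the $n$ samples against $\mathbb P_I$ is
$$
\gamma\exp\Big(\frac\lambda2\sum_{i=1}^n\big[(U_+^{(i)})^2-(U_-^{(i)})^2\big]\Big),
\qquad\gamma:=(1-\lambda^2)^{-n/2}.
$$
By symmetry, it is at most $\gamma$ with probability $\frac12$. Moreover,
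$$
\log\gamma=n\sum_{m\ge2,\ m\text{ even}}\frac{\lambda^m}{m}\le n\sum_{m\ge2}\frac{\lambda^m}{m}=2nD_1\le2\log p-2 .
$$
Lemma 1 with $M=\binom p2$ now gives
$$
p_{err}(\psi)\ge\frac12-\frac{2p}{(p-1)e^2}\ge\frac12-\frac3{e^2}.
$$
This completes the proof of Theorem 1. ∎

### C. Analysis for inverse covariance estimation

*Restricted ensemble C (one perturbed edge):* We modify the third ensemble of [1] so that its perturbations have rank one. Take $\lfloor p/(d+1)\rfloor$ disjoint cliques $T_1,T_2,\dots$ of size $d+1$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, they have $M\ge pd/4$ edges in total. Choose $a>0$ with $a/(1+a+\delta)\ge\lambda$. For each edge $S$, put
$$
\Theta_S=\bar\Theta+\delta\mathbf 1_S\mathbf 1_S^T,
\qquad\text{where}\quad\bar\Theta=I+a\sum_\ell\mathbf 1_{T_\ell}\mathbf 1_{T_\ell}^T .
$$
The edge entries of $\Theta_S$ are at least $a$ and its diagonal entries are at most $1+a+\delta$. Thus $\Theta_S\in\mathcal G_{p,d}(\lambda)$.

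Any two of these matrices differ by $\delta$ in four off-diagonal positions. The events $A_S$ that the estimator succeeds for $\Theta_S$ are therefore disjoint, under either notion of success. Choose $S$ with $\mathbb P_{\bar\Theta}[A_S]\le1/M$.

Apply Lemma 2 with $\Theta=\bar\Theta$ and $v=\sqrt\delta\,\mathbf 1_S$. Here $t\le2\delta$, because $\bar\Theta\succeq I$. Since $\mathbb E\,e^{-Y^2}=(1+2t)^{-1/2}$ for $Y\sim N(0,t)$, the likelihood ratio $L$ satisfies
$$
\mathbb E_{\bar\Theta}[L^2]=\Big(\frac{(1+t)^2}{1+2t}\Big)^{n/2}\le(1+t^2)^{n/2}\le e^{2n\delta^2}.
$$
By the Cauchy–Schwarz inequality,
$$
\frac14\le\mathbb P_{\Theta_S}[A_S]^2\le\mathbb P_{\bar\Theta}[A_S]\;\mathbb E_{\bar\Theta}[L^2]\le\frac{e^{2n\delta^2}}{M}.
$$
Hence $4n\delta^2>2n\delta^2\ge\log M-\log4>\log(pd/4)-2$, which is (3). ∎

## V. Discussion

The proof explains each part of the second term in (1). In the denominator, the logarithm is the normalizing constant of the likelihood ratio, and the subtracted fraction comes from the mean of its exponent. In the numerator, the $-1$ produces the $1/e$ in (4), which suffices because $1/e<1/2$. The only limit taken is $q_n\to\frac12$, and it involves no model parameter. For this reason the argument needs no assumption on how $p$, $d$ and $\lambda$ scale.

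We have not addressed whether (1) is tight in every regime. For fixed $\lambda$ its second term grows almost linearly in $d$. For $\lambda$ of order $1/d$, however, a factor of order $d$ separates (1) from the assumption-free guarantee of [3].
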